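# Exact Black-Box Integration Is Cheap in Two Dimensions but Not in Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Inverse Transform Sampler (NITS) of Li and Kluger obtains exact one-dimensional integrals by letting a network represent a cumulative distribution function. We determine the dimensions to which this idea extends when the network is a black box with $w$-bit outputs. Every network must define a valid distribution, and the probability of every box must be computed exactly from $t$ evaluations. To approximate smooth densities, which may vanish, within total variation $\epsilon$, it suffices to take $t=O(\log^2(1/\epsilon))$ and $w=O(\log(1/\epsilon))$ in two dimensions. In three or more dimensions, $t^2w$ must grow as a power of $1/\epsilon$. The same threshold governs black-box autoregressive models that approximate all distributions on $n$ bits. Exactly consistent marginals in any **two** variable orders take at most $n(n+1)/2$ evaluations. For **three** specific orders, $t^2w=\Omega(\min\{1/\epsilon,2^{n/60}\})$. For all orders, $t$ or $w$ is exponential in $n$ even at $\epsilon=1/3$. The lower bounds allow adaptive evaluations, unlimited computation, and any encoding of the distribution in the network.

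## 1. Introduction

A density model is most useful when its integrals come with it. The *integration trick* of NITS (Li & Kluger, 2022) achieves this on the line. An arbitrary network supplies the weights of a small monotone function, and increments of that function give the probabilities of intervals. The distribution is valid whatever the network outputs, and its integrals are exact.

Li and Kluger point out the main drawback of the method: it integrates one coordinate at a time, and so requires an autoregressive model. Such a model has exact marginals for the prefixes of one chosen order. It offers no formula for the other marginals, or for the probability of a general box.

Integration alone is not the obstacle. If a network $F$ represents a $d$-dimensional cumulative distribution function (cdf), inclusion–exclusion gives the mass of a box from $2^d$ evaluations. These masses can be negative, however. Monotonicity of $F$ prevents this only when $d=1$.

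One might hope that a better parameterization restores nonnegativity in every fixed dimension. We show that, for black-box networks, the trick extends by exactly one dimension.

**Our Contributions.** We study schemes that turn every black-box network into a valid distribution and compute a prescribed family of probabilities exactly.

- Any two orders of $n$ bits can be supported with $n(n+1)/2$ evaluations (Theorem 1). This gives an integration trick in the plane.
- Our main result is that three orders can force $t^2w=\Omega(\min\{1/\epsilon,2^{n/60}\})$ at total variation accuracy $\epsilon$. They force $t^2w=\Omega(2^{n/60})$ if likelihoods are to be approximated within a factor of two (Theorem 2).
- For smooth densities that may vanish, the cost of exact box probabilities therefore jumps from polylogarithmic to polynomial in $1/\epsilon$ between dimensions two and three (Corollary 1).
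- Supporting all orders has exponential cost even at constant total variation accuracy (Theorem 3).

All proofs are in Appendix A.

## 2. Integration Schemes

We first isolate the properties of the one-dimensional trick that an extension should keep. We then construct such an extension for two orders.

### 2.1 Modeling with a Black-Box Network

A *network* is a function $F:\mathcal A\to\{0,1\}^w$ on an arbitrary set $\mathcal A$ of inputs. Let $\mathcal B$ be a family of events in a sample space, and let $t,w\ge1$ be integers. A *scheme for $\mathcal B$ with $t$ evaluations* is a map $F\mapsto p_F$ that satisfies the first two conditions below.

**Condition 1: Validity.** For every $F$, $p_F$ is a probability distribution.

**Condition 2: Exact Integration.** For every $B\in\mathcal B$, a deterministic procedure returns $p_F(B)$ after evaluating $F$ at no more than $t$ adaptively chosen inputs. All other computation is free.

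**Condition 3: Universality.** The scheme is *$\epsilon$-universal* for a class of distributions if each member $p$ of the class has some $F$ with $\mathrm{TV}(p_F,p)\le\epsilon$. When no class is named, we mean all distributions on the sample space.

Our lower bounds involve only finitely many inputs, on which a large enough neural network can take any values. They therefore also hold when Condition 1 is required only for neural networks of unrestricted size.

A scheme on $\{0,1\}^n$ *supports an order* $\pi$ if $\mathcal B$ contains every event that fixes $x_{\pi(1)},\dots,x_{\pi(i)}$, for every $i$. This gives exact likelihoods, conditionals and ancestral sampling in that order. Conversely, conditionals that cost $t$ evaluations give prefix probabilities that cost $nt$.

NITS fits this description, with $F$ its weight model at finite precision. It supports one order with one evaluation per coordinate. The definition also allows the network to emit any other tractable object described by $w$ bits, such as a mixture or a probabilistic circuit.

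**Monotone networks.** Suppose a scheme relies on a promise that $F(u,a)$, read as an integer, is nondecreasing in $u\in\{1,\dots,2^k-1\}$. The promise can be enforced in a standard way (cf. Saks & Seshadhri, 2010). Assign the values $0$ and $2^w-1$ to $u=0$ and $u=2^k$. Recursively clip the value at the midpoint of each dyadic interval to lie between the repaired values at its ends. The result is monotone, equals $F$ if $F$ was monotone, and costs at most $k$ evaluations of $F$ per value. Hence our lower bounds apply to such schemes with $kt$ in place of $t$.

### 2.2 Integrating in Two Orders

Fix two orders of $n$ bits. Let $\mathcal T$ consist of all intersections of a prefix of the first order with a prefix of the second. We build a table $P_T$ on $\{0,1\}^T$ for each $T\in\mathcal T$, starting from $P_\emptyset=1$.

For nonempty $T$, let $i$ and $j$ be its last elements in the first and second orders, and put $T^\circ=T\setminus\{i,j\}$. Fix $z\in\{0,1\}^{T^\circ}$ and let $m=P_{T^\circ}(z)$. The network proposes a number $u=2^{1-w}F(T,z)$, where its output is read as an integer.

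If $i=j$, let $\gamma$ be $u$ clipped to $[0,m]$. Set $P_T(z,1)=\gamma$ and $P_T(z,0)=m-\gamma$.

If $i\ne j$, put $m_i=P_{T\setminus\{j\}}(z,x_i=1)$ and $m_j=P_{T\setminus\{i\}}(z,x_j=1)$. Let $\gamma$ be $u$ clipped to the Fréchet interval
$$\big[\max\{0,\,m_i+m_j-m\},\ \min\{m_i,m_j\}\big].$$
With rows indexed by $x_i=0,1$ and columns by $x_j=0,1$, set
$$P_T(z,\cdot,\cdot)=\begin{pmatrix}m-m_i-m_j+\gamma&m_j-\gamma\\ m_i-\gamma&\gamma\end{pmatrix}.\tag{1}$$
Finally, let $p_F=P_{\{1,\dots,n\}}$.

**Theorem 1.** *(Two orders are cheap) This construction is a scheme that supports both orders with at most $n(n+1)/2$ evaluations. It represents exactly every distribution whose probabilities are multiples of $2^{1-w}$. In particular, it is $\epsilon$-universal when $w\ge n+\log_2(1/\epsilon)$.*

To represent such a distribution, the network only has to output its marginals on the sets in $\mathcal T$. The construction leaves correct values unchanged and repairs all others.

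## 3. Limits of the Integration Trick

### 3.1 Three Orders Are Expensive

Let $n$ be a multiple of three, and split the bits into three equal blocks $X,Y,Z$. The *cyclic orders* list the blocks as $XYZ$, $YZX$ and $ZXY$.

**Theorem 2.** *(Lower bound for three orders) There is an absolute constant $c>0$ such that every scheme supporting the three cyclic orders has the following properties.*

*(a) If it is $\epsilon$-universal, then*
$$t^2w\ge c\min\{1/\epsilon,\ 2^{n/60}\}.$$

*(b) Suppose that every distribution $p$ with $\min_xp(x)\ge4^{-n}$ has some $F$ with $p/2\le p_F\le2p$ pointwise. Then $t^2w\ge c\,2^{n/60}$.*

For comparison, the scheme of Theorem 1 meets the requirement in (b) with $w=2n+2$.

The proof splices two networks together. By Condition 1, the spliced network still defines a distribution. We arrange that this distribution differs from the original in very few places, and then show that no such change is possible.

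The first ingredient disposes of network outputs that many procedures share. A *transcript* is the list of inputs evaluated and outputs seen, and $H$ denotes entropy in bits.

**Lemma 1.** *(Revealing the heavy inputs) Let $F$ be a random network and $R$ a random set of at most $t$ inputs, jointly distributed with finite support. Let $\theta>0$. Any deterministic procedure making at most $t_0$ evaluations can be extended to one whose transcript $h$ satisfies*
$$H(h)\le w(t_0+t/\theta),\qquad \Pr[a\in R\mid h]\le\theta\quad\text{for every input $a$ not evaluated in }h.$$

The second ingredient is specific to three dimensions. It provides many more triangles than edges, with no small weighted family of triangles whose edge sums nearly cancel.

**Lemma 2.** *(Many triangles, no small cancellations) For every sufficiently large integer $r$, there is a tripartite graph $G$ with parts of size $r^{20}$ whose edge set $E$ and triangle set $\mathcal K$ satisfy*
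$$|\mathcal K|\ge\tfrac12r^{63/2},\qquad|\mathcal K|\ge\tfrac18r|E|.$$
*Moreover, every $\Delta:\mathcal K\to\mathbb R$ with at most $r$ nonzero values satisfies*
$$\sum_{\tau\in\mathcal K}|\Delta(\tau)|\le12\sum_{e\in E}\Big|\sum_{\tau\supset e}\Delta(\tau)\Big|.\tag{2}$$

For $q\ge r^{20}$, pad the parts of $G$ with isolated vertices so that each has size $q$. A triangle is then a point of $[q]^3$. An edge is a *line* in $[q]^3$, obtained by fixing two coordinates.

Choose $M=\lfloor|\mathcal K|/2\rfloor$ disjoint pairs of triangles $(\tau_i^0,\tau_i^1)$. For $b\in\{0,1\}^M$, let $p_b$ be uniform on $\{\tau_i^{b_i}:i\le M\}$. These are the hard distributions. We say that a nonnegative table $P$ on $[q]^3$ *encodes $b$ with leakage $\eta$* if

1. $\sum_{x\notin\mathcal K}P(x)\le\eta$, and
2. at least $9M/10$ indices $i$ have $P(\tau_i^{b_i})\ge\frac1{4M}$ and $P(\tau_i^{1-b_i})\le\frac1{8M}$.

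Both hold if $\|P-p_b\|_1\le\eta\le1/80$, because each index that fails item 2 contributes at least $1/(8M)$ to the norm.

**Lemma 3.** *(Splicing) Let $r$ be sufficiently large and $\eta>0$. Suppose every network $F$ defines a nonnegative table $P_F$ on $[q]^3$. Suppose each entry, each line sum and the total sum of $P_F$ can be computed with $t$ evaluations. If every $b$ is encoded with leakage $\eta$ by some $P_F$, then*
$$t^2w\ge10^{-6}\min\{r,1/\eta\}.$$

The three cyclic orders provide exactly the entries and line sums that this lemma needs.

### 3.2 Three Dimensions Are Expensive

For an integer $\beta\ge1$, let $\mathcal S(d,\beta,L)$ be the class of $C^\beta$ densities on $[0,1]^d$ whose derivatives of orders $0,\dots,\beta$ are bounded by $L$. A *box* is a product of half-open intervals.

**Corollary 1.** *(The threshold lies between dimensions two and three) Let $0<\epsilon\le1/2$.*

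*(a) For $d\le2$ and $L\ge1$, some scheme for boxes is $\epsilon$-universal for $\mathcal S(d,1,L)$ with $t=O(\log^2(L/\epsilon))$ and $w=O(\log(L/\epsilon))$.*

*(b) For every $\beta\ge1$ there are $L,c>0$ such that, for all $d\ge3$, every scheme for boxes that is $\epsilon$-universal for $\mathcal S(d,\beta,L)$ has*
$$t^2w\ge c\,\epsilon^{-1/(20\beta+30)}.$$

Reading and normalizing a whole histogram takes $(L/\epsilon)^{O(d)}$ evaluations. So in each fixed dimension $d\ge3$, the best scheme is only polynomially cheaper than brute force. The densities used in (b) vanish on part of the cube. We make no claim for classes that are uniformly bounded away from zero.

### 3.3 All Orders Are Expensive at Constant Accuracy

Theorem 2(a) says nothing when $\epsilon$ is constant. If all orders are required, a different splicing argument covers this case.

**Theorem 3.** *(Lower bound for all orders) There is an absolute constant $c>0$ such that every $1/3$-universal scheme on $\{0,1\}^n$ that supports all orders has $t^7w\ge c\,2^{2n/5}$.*

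## 4. Related Work

The models closest to NITS can be grouped by what they give up in higher dimensions.

**Giving up nonnegativity or generality.** Automatic integration fits a derivative of a network and reads integrals from the network itself (Lindell et al., 2021; Maître & Santos-Mateos, 2022). It does not by itself guarantee nonnegativity. Neural cdf models obtain that guarantee by restricting the architecture (Chilinski & Silva, 2020; Gilboa et al., 2021). Corollary 1 shows that, from dimension three on, no cheap wrapper around an arbitrary network can replace such restrictions.

**Giving up consistency.** Any-order autoregressive models (Uria et al., 2014) and marginalization models (Liu et al., 2024) provide many conditionals or marginals, but do not guarantee that these come from one distribution. Yao (2026) measures the resulting disagreement in language models. Theorems 1–3 show how far the guarantee can be built in.

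Hardness results for integrating or conditioning a given network (Feischl et al., 2025; Pachet & Roy, 2026) concern a fixed parameterization. They do not exclude a better one, which is the question here.

The closest lower bounds we know concern *local filters*, which repair an arbitrary function so that it has a given property (Ailon et al., 2008; Saks & Seshadhri, 2010). Monotonicity and the Lipschitz property have polylogarithmic filters in every fixed dimension, and their lower bounds are exponential in the dimension (Awasthi et al., 2015; Lange et al., 2023). Theorem 3 is in that spirit. A filter, however, must preserve a valid input, whereas our schemes may use any encoding. Theorem 2 also gives a bound polynomial in the grid size in a *fixed* dimension. We know of no earlier bound of this kind for cdfs or for consistent marginals.

Several of our tools are borrowed.

- Recursive gluing of marginals as in Eq. 1 underlies vines (Joe, 1996; Bedford & Cooke, 2002) and the dyadic factorization of Ma & Mao (2019). Theorem 1 adapts it to two arbitrary orders.
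- Lemma 1 is the heavy-query method of Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009).
- Lemma 2 is related to isoperimetry and large 2-girth in random complexes (Babson et al., 2011; Dotterrer et al., 2015). We need the inequality for real weights on *all* triangles of a graph. Its last step is the expander argument of Berinde et al. (2008).
- Lovett & Viola (2012) played locality against the distance of a code. Panigrahy et al. (2010) used expansion and hypercontractivity for cell-probe bounds.
- De Loera & Onn (2006) showed that three-way tables can encode arbitrary linear programs. We do not use this result, but it suggested where the threshold should lie.

## 5. Conclusion

For black-box networks, exact integration with guaranteed validity extends cheaply from one dimension to two, and from one order to two. In three dimensions, or for three cyclic orders, its cost is at least a power of the inverse accuracy, up to the resolution of the sample space.

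The lower bounds concern exact, deterministic schemes. They do not cover approximately consistent answers, or methods that inspect all the weights of a network. We have not optimized the exponents. It remains open whether three orders can be supported at polynomial cost when only constant total variation accuracy is required.

## A. Proofs

Write $R(B,F)$ for the set of inputs evaluated by the procedure for $B$ on the network $F$. Any network that agrees with $F$ on $R(B,F)$ gives the same answer for $B$.

### A.1 Two Orders Are Cheap

*Proof.* (Theorem 1) A nonempty $T\in\mathcal T$ with last elements $i,j$ consists exactly of the elements that come no later than $i$ in the first order and no later than $j$ in the second. This has three consequences:

- $T$ is determined by $(i,j)$, and $j$ is no later than $i$ in the first order. So there are at most $n(n+1)/2$ nonempty sets in $\mathcal T$.
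- The sets $T\setminus\{i\}$, $T\setminus\{j\}$ and $T^\circ$ belong to $\mathcal T$.
- Every proper subset of $T$ that belongs to $\mathcal T$ omits $i$ or $j$.

We show by induction on $|T|$ that $P_T$ is a distribution whose marginal on each $T'\subseteq T$ in $\mathcal T$ is $P_{T'}$. If $i\neq j$, the induction hypothesis gives $0\le m_i,m_j\le m$. Thus the Fréchet interval is nonempty, and the entries of Eq. 1 are nonnegative. Their row and column sums are the entries of $P_{T\setminus\{j\}}$ and $P_{T\setminus\{i\}}$. The third consequence and the induction hypothesis give all remaining marginals. The case $i=j$ is the same with a single split.

Now fix $x$. Evaluate $F(T,x_{T^\circ})$ once for each nonempty $T\in\mathcal T$, and process the sets by increasing size. At $T$ we know $m=P_{T^\circ}(x_{T^\circ})$. The number $m_i$ is either $P_{T\setminus\{j\}}(x_{T\setminus\{j\}})$ or $m$ minus that value, and similarly for $m_j$. We therefore obtain the whole block of $P_T$ at $z=x_{T^\circ}$. Every prefix of either order belongs to $\mathcal T$, so Condition 2 holds.

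Suppose the probabilities of $p$ are multiples of $2^{1-w}$. Let the network propose $u=p(x_{T^\circ}=z,\ x_i=x_j=1)$. By induction no proposal is changed by clipping, so $p_F=p$. An arbitrary distribution can be rounded to such a $p$, keeping total mass one and changing each entry by at most $2^{1-w}$. The total variation error is at most $2^{n-w}$. ∎

### A.2 Heavy Inputs Carry Little Information

*Proof.* (Lemma 1) Run the given procedure. Then, as long as some unevaluated input belongs to $R$ with probability greater than $\theta$ given the current transcript, evaluate the first such input in a fixed ordering. This terminates because only finitely many inputs can belong to $R$.

Let $a_1,\dots,a_N$ be the additional inputs. They are distinct. Both the event $\{N\ge k\}$ and the input $a_k$ are determined by the transcript before step $k$. Hence
$$t\ge\sum_{k\ge1}\Pr[N\ge k,\ a_k\in R]\ge\theta\sum_{k\ge1}\Pr[N\ge k]=\theta\,\mathbb EN.$$
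The concatenated outputs form a prefix-free encoding of $h$. Its expected length is at most $w(t_0+t/\theta)$, which bounds $H(h)$. ∎

### A.3 Small Families of Triangles Do Not Cancel

*Proof.* (Lemma 2) Put $q=r^{20}$ and $\rho=r^{-19/2}$, so that $q\rho^2=r$ and $q^2\rho=r^{61/2}$. Take three parts of size $q$. Join each pair of vertices in different parts independently with probability $\rho$.

By Chernoff's inequality and a union bound, the following hold with probability $1-o(1)$ as $r\to\infty$:

- Between any two parts there are $(1\pm0.1)q^2\rho$ edges.
- Any two vertices in different parts have $(1\pm0.1)r$ common neighbors in the third part.

In that case there are at least $0.81\,q^2\rho r$ triangles.

**Removing dense subgraphs.** For $3\le k\le3r$, let $\ell$ be the least integer greater than $1+\frac94(k-2)$. Then $\ell\ge k$. Also $2k\rho<1$ for large $r$. The expected number of subgraphs with $k$ vertices and $\ell$ edges is at most
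$$\binom{3q}{k}\binom{\binom k2}{\ell}\rho^\ell\le\Big(\frac{9q}k\Big)^k(2k\rho)^\ell\le\frac{162}{k}\,q^2\rho\,\Big(9\cdot2^{9/4}\,q\,k^{5/4}\rho^{9/4}\Big)^{k-2}.$$
The last bracket is $O(r^{20+5/4-171/8})=O(r^{-1/8})$, uniformly in $k\le 3r$. Summing over $k$ and applying Markov's inequality, there are $o(q^2\rho)$ such subgraphs with probability $1-o(1)$.

Delete one edge from each of them. This destroys $o(q^2\rho r)$ triangles. For large $r$ we obtain a graph $G$ with $|E|\le4q^2\rho$ and $|\mathcal K|\ge q^2\rho r/2$, which gives both counting claims. Moreover,
$$\text{any }k\text{ vertices of }G\text{ span at most }1+\tfrac94(k-2)\text{ edges, for }2\le k\le3r.\tag{3}$$

**Expansion.** Consider a family of $f$ triangles, where $1\le f\le r$. Their union is a graph with $v\le3r$ vertices and $g$ edges. Let a vertex $u$ have degree $k_u$ in this graph and lie in $f_u$ triangles of the family.

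The vertex $u$ and its $k_u$ neighbors span at least $k_u+f_u$ edges. By Eq. 3, $f_u\le\frac54(k_u-1)$. Summing over $u$ gives $3f\le\frac54(2g-v)$. Eq. 3 also gives $v\ge4g/9$. Therefore
$$g\ge\tfrac{54}{35}f.\tag{4}$$

**Real weights.** For every edge $e$,
$$\Big|\sum_{\tau\supset e}\Delta(\tau)\Big|\ge2\max_{\tau\supset e}|\Delta(\tau)|-\sum_{\tau\supset e}|\Delta(\tau)|,$$
where an empty maximum is zero. Apply Eq. 4 to the family $\{\tau:|\Delta(\tau)|>s\}$ and integrate over $s>0$. This gives $\sum_e\max_{\tau\supset e}|\Delta(\tau)|\ge\frac{54}{35}\|\Delta\|_1$. Each triangle has three edges, so
$$\sum_e\Big|\sum_{\tau\supset e}\Delta(\tau)\Big|\ge\Big(\frac{108}{35}-3\Big)\|\Delta\|_1\ge\frac1{12}\|\Delta\|_1.\qquad∎$$

### A.4 Three Orders Are Expensive

*Proof.* (Lemma 3) We may assume $t^2w\le r/4800$, since otherwise the claim holds. For each $b$, fix a network $F_b$ whose table encodes $b$ with leakage $\eta$. Draw $b\in\{0,1\}^M$ and $I\in[M]$ uniformly and independently, and put $F=F_b$.

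**Step 1: Fixing the edges.** Apply Lemma 1 with
$$R=R(\tau_I^0,F),\qquad\theta=100\,tw/M.$$
The initial procedure computes the total sum and the line sums of all edges of $G$, so $t_0\le2|E|t$. Since $M\ge|\mathcal K|/3\ge r|E|/24$, we have $wt_0\le M/100$. The resulting transcript $h$ is a function of $b$, and $H(h)\le M/50$.

**Step 2: Finding a disagreement.** Draw $b'$ from the law of $b$ given $h$, independently of $(b,I)$ given $h$. Put $F'=F_{b'}$. The networks $F$ and $F'$ agree on all inputs in $h$.

We have $\sum_iH(b_i\mid h)\ge M-H(h)\ge\frac{49}{50}M$. Let $\xi=\Pr[b_I=1\mid h,I]$. By Pinsker's inequality, a bit with mean $\xi$ has entropy at most $1-2(\xi-\frac12)^2$. Hence
$$\Pr[b_I\ne b'_I]=\tfrac12-2\,\mathbb E(\xi-\tfrac12)^2\ge0.48.$$
The index $I$ fails item 2 of the definition of encoding with probability at most $0.1$ for each of $b$ and $b'$. So, with probability at least $0.28$,
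$$|P_{F'}(\tau_I^0)-P_F(\tau_I^0)|\ge\frac1{8M}.\tag{5}$$

**Step 3: Splicing.** Let $F''$ equal $F'$ on $R(\tau_I^0,F')$ and $F$ elsewhere. Put $\Delta=P_{F''}-P_F$. Then $P_{F''}(\tau_I^0)=P_{F'}(\tau_I^0)$. Also $F''$ agrees with $F$ on the inputs in $h$. Therefore $\Delta$ has total sum zero, and sum zero on the line of each edge of $G$.

Condition on $b$, which fixes $F$ and $h$, and take any $x\in[q]^3$. If $\Delta(x)\ne0$, then some input of $R(x,F)$ outside $h$ lies in $R(\tau_I^0,F')$. There are at most $t$ candidates. The pair $(b',I)$ has the law of $(b,I)$ given $h$, so each candidate lies in that set with probability at most $\theta$. Thus
$$\Pr[\Delta(x)\ne0\mid b]\le t\theta=100\,t^2w/M.$$

Let $N$ be the number of triangles on which $\Delta\ne0$. Let
$$\Lambda=\sum_{x\notin\mathcal K}\max\{-\Delta(x),0\}$$
be the mass lost outside the triangles. Since $P_{F''}\ge0$, the loss at $x$ is at most $P_F(x)$. Using $|\mathcal K|\le3M$ and the leakage bound,
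$$\mathbb EN\le300\,t^2w,\qquad\mathbb E\Lambda\le100\,t^2w\eta/M.$$
By Markov's inequality, each quantity exceeds ten times its bound with probability at most $0.1$. So some outcome satisfies Eq. 5 together with
$$N\le3000\,t^2w\le r,\qquad\Lambda\le1000\,t^2w\eta/M.\tag{6}$$
Fix this outcome.

**Step 4: Conservation of mass.** Let $k(x)$ be the number of edges of $G$ whose line contains $x$. Then $k(x)\le3$, with equality exactly on $\mathcal K$. By Step 3, both $\sum_x\Delta(x)$ and $\sum_xk(x)\Delta(x)$ vanish. Hence
$$\sum_{x\notin\mathcal K}(3-k(x))\Delta(x)=0.$$
The coefficients lie in $\{1,2,3\}$. So the mass gained outside $\mathcal K$ is at most $3\Lambda$, and $\sum_{x\notin\mathcal K}|\Delta(x)|\le4\Lambda$.

On the line of each edge, the sum of $\Delta$ over triangles is minus its sum over the other points. Each point outside $\mathcal K$ lies on at most two such lines. Therefore
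$$\sum_{e\in E}\Big|\sum_{\tau\supset e}\Delta(\tau)\Big|\le8\Lambda.$$
Since $N\le r$, Eq. 2 applies to the restriction of $\Delta$ to $\mathcal K$. Together with Eqs. 5 and 6, it gives
$$\frac1{8M}\le|\Delta(\tau_I^0)|\le96\Lambda\le\frac{96000\,t^2w\eta}{M}.$$
Thus $t^2w\ge10^{-6}/\eta$. ∎

*Proof.* (Theorem 2) Put $q=2^{n/3}$ and $r=\lfloor2^{n/60}\rfloor$, and view $p_F$ as a table on $[q]^3$. Its entries and line sums are prefix probabilities of the cyclic orders, and its total is one. Since $t^2w\ge1$, by decreasing $c$ we may assume that $r$ is large and, in (a), that $\epsilon\le1/160$.

For (a), approximate each $p_b$ within total variation $\epsilon$. The resulting table encodes $b$ with leakage $2\epsilon$, and Lemma 3 gives the claim.

For (b), approximate the distribution $p(x)=(1-2^{-n})p_b(x)+4^{-n}$ within a factor of two. The resulting table has mass at most $2^{1-n}$ outside $\mathcal K$. For every $i$,
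$$p_F(\tau_i^{b_i})\ge\frac{1-2^{-n}}{2M}\ge\frac1{4M},\qquad p_F(\tau_i^{1-b_i})\le2\cdot4^{-n}\le\frac1{8M},$$
where we used $M\le2^{n-1}$ and $n\ge3$. Lemma 3 applies with $\eta=2^{1-n}$. ∎

### A.5 The Threshold Lies Between Two and Three Dimensions

*Proof.* (Corollary 1) **(a)** The case $d=1$ follows from $d=2$ by adding a uniform coordinate. For $d=2$, put $k=\lceil\log_2(2L/\epsilon)\rceil$. A density in the class is within total variation $L2^{-k}\le\epsilon/2$ of its histogram on the grid of side $2^{-k}$.

Label the cells by binary expansions $(x,y)\in\{0,1\}^k\times\{0,1\}^k$. Apply Theorem 1 to the orders $x_1\cdots x_ky_1\cdots y_k$ and $y_1\cdots y_kx_1\cdots x_k$, with $w=2k+\lceil\log_2(2/\epsilon)\rceil$. Spread the mass of each cell uniformly. This scheme is $\epsilon$-universal for the class.

The family $\mathcal T$ contains every set $\{x_1,\dots,x_i,y_1,\dots,y_j\}$. For $i,j\ge1$, its block in Eq. 1 is indexed by $x_i$ and $y_j$. So the $O(k^2)$ evaluations made for one cell give the mass of every rectangle $J_1\times J_2$ in which each side is a dyadic interval that contains the cell's side, or is the sibling of such an interval.

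An interval $[0,u)$ is a disjoint union of such siblings and a part of the finest interval containing $u$. Hence these masses determine the cdf at every point of the cell. A box needs four cdf values.

**(b)** Put
$$r=\big\lfloor(2^{\beta+7}\epsilon)^{-1/(20\beta+30)}\big\rfloor,\qquad q=r^{20},\qquad\delta=\frac1{2q}.$$
By decreasing $c$ we may assume that $r$ is large. Partition $[0,\frac12)^3$ into half-open cubes $Q_x$ of side $\delta$, indexed by $x\in[q]^3$.

Fix a $C^\infty$ probability density $\chi$ with compact support in $(0,1)^3$. Let $\chi_x$ and $\chi_*$ be the probability densities obtained by rescaling it to $Q_x$ and to $[\frac12,1]^3$. With $\mu=M\delta^{3+\beta}\le1$, define
$$\nu_b=(1-\mu)\chi_*+\frac\mu M\sum_{i=1}^M\chi_{\tau_i^{b_i}}.$$
Extend $\nu_b$ to be constant in the remaining $d-3$ coordinates. The summands have disjoint supports, so $\nu_b\in\mathcal S(d,\beta,L)$ for $L=2^{3+\beta}\|\chi\|_{C^\beta}$.

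Given a scheme for boxes, set $P_F(x)=p_F(Q_x\times[0,1)^{d-3})/\mu$. Its entries, line sums and total are box probabilities divided by $\mu$. If $\mathrm{TV}(p_F,\nu_b)\le\epsilon$, then $\|P_F-p_b\|_1\le2\epsilon/\mu$. Since $M\ge r^{63/2}/6$,
$$\frac{2\epsilon}\mu\le12\cdot2^{3+\beta}\,\epsilon\,r^{20\beta+57/2}\le\frac1r.$$
Lemma 3 with $\eta=1/r$ gives $t^2w\ge10^{-6}r$. ∎

### A.6 All Orders Are Expensive at Constant Accuracy

We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9) in the following form. For $g:\{0,1\}^n\to\mathbb R$, with norms and Fourier coefficients taken under the uniform measure,
$$\sum_{U\subseteq[n]}2^{-|U|}\,\hat g(U)^2\le\|g\|_{3/2}^2.$$

Let $S\subseteq[n]$ and $x\in\{0,1\}^n$ be uniform and independent, and let $Q(S,x)=\{y:y_S=x_S\}$. For a nonnegative function $f$ on subcubes, put $\varphi(x)=\mathbb E_Sf(Q(S,x))$. By Cauchy–Schwarz,
$$\mathbb E[g\varphi]=\mathbb E\big[f(Q)\,\mathbb E(g\mid Q)\big]\le\|f\|_2\Big(\sum_U2^{-|U|}\hat g(U)^2\Big)^{1/2}\le\|f\|_2\|g\|_{3/2}.$$
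Taking $g=\varphi^2$ gives
$$\mathbb E\varphi^3\le(\mathbb Ef^2)^{3/2}.\tag{7}$$

*Proof.* (Theorem 3) A scheme that supports all orders computes the probability of every subcube. Put $m=\lceil2^{2n/5}\rceil$. Since $2^{2/5}<4/3$, we may assume that $n$ is large enough that $20m(3/4)^n\le1/10$. Suppose, for a contradiction, that $t^7w\le10^{-10}m$.

Draw $x^1,\dots,x^m$ uniformly and independently, and let $p$ be their empirical distribution. For each outcome fix a network $F$ with $\mathrm{TV}(p_F,p)\le1/3$. Apply Lemma 1 with $t_0=0$, $\theta=100\,tw/m$ and $R=R(Q,F)$, where $Q$ is an independent random subcube as above. Then $H(h)\le m/100$.

**Step 1: Most points are typical.** Fix $h$, and let $F'$ have the law of $F$ given $h$. For an input $a$ outside $h$, put
$$f_a(Q)=\Pr_{F'}[a\in R(Q,F')],\qquad\varphi_a(x)=\mathbb E_Sf_a(Q(S,x)).$$
We have $0\le f_a\le1$, $\mathbb Ef_a\le\theta$ and $\sum_a\mathbb Ef_a\le t$. By Eq. 7, the function $\psi=\sum_a\varphi_a^3$ satisfies $\mathbb E\psi\le t\sqrt\theta$.

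Call $x$ *typical* for $h$ if
$$\psi(x)\le\frac1{1000\,t^2}\qquad\text{and}\qquad\Pr_{S,F'}\Big[p_{F'}(Q(S,x))\ge\frac1{2m}\Big]\le\frac1{10}.$$
By Markov's inequality, the first condition fails for at most a fraction $1000\,t^3\sqrt\theta\le1/10$ of points. For every $F'$,
$$\mathbb E_{S,x}\,p_{F'}(Q(S,x))=\mathbb E_S2^{-|S|}=(3/4)^n.$$
Two uses of Markov's inequality show that the second condition fails for at most a fraction $20m(3/4)^n\le1/10$ of points.

**Step 2: Some typical point has large mass.** Let $I\in[m]$ be uniform and independent of the rest. The points $x^i$ are independent, so their mutual informations with $h$ sum to at most $H(h)\le m/100$. By Pinsker's and Jensen's inequalities, the law of $(h,x^I)$ is within total variation $0.08$ of the law of $h$ paired with an independent uniform point. Thus $x^I$ is atypical with probability at most $0.28$.

The set $\{x:p_F(x)<p(x)/2\}$ has $p$-mass at most $2\,\mathrm{TV}(p_F,p)\le2/3$. Hence $p_F(x^I)\ge1/(2m)$ with probability at least $1/3$. Since $1/3>0.28$, we can fix $F$, its transcript $h$, and a typical point $x$ with $p_F(x)\ge1/(2m)$.

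**Step 3: Splicing.** Let $D$ be the set of inputs in $R(\{x\},F)$ that lie outside $h$. By a union bound and Hölder's inequality,
$$\Pr_{S,F'}\big[R(Q(S,x),F')\cap D\ne\emptyset\big]\le\sum_{a\in D}\varphi_a(x)\le t^{2/3}\psi(x)^{1/3}\le\frac1{10}.$$
So there are a subcube $Q\ni x$ and a network $F'$, consistent with $h$, such that $R(Q,F')$ avoids $D$ and $p_{F'}(Q)<1/(2m)$.

Let $F''$ equal $F$ on $D$ and $F'$ elsewhere. It agrees with $F$ on $R(\{x\},F)$ and with $F'$ on $R(Q,F')$. Therefore
$$p_{F''}(x)\ge\frac1{2m}>p_{F''}(Q).$$
Since $x\in Q$, this contradicts Condition 1. ∎
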